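# Optimization over Convex Functions: Adaptive Convexity Constraints and Optimal Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in every fixed dimension $d$, a convex stochastic objective can be minimized over Lipschitz convex functions to accuracy $\tau$ in $O(\tau^{-\max(2,d/2)-\alpha})$ operations for every $\alpha>0$, provided the data have bounded densities. The exponent $\max(2,d/2)$ is already needed to read the samples. The minimizer may be non-smooth, and the output is exactly convex. The main tool is a stability estimate for the convexity constraint: a few inequalities, chosen adaptively around one random point, are violated on average by an amount almost proportional to the $L^1$ distance to the constraint set. As an application, the semi-dual of balanced or unbalanced quadratic optimal transport is minimized over strongly convex potentials within the same budget, lowering the known exponent $\max(7,3d/2+1)$.

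## 1. Introduction

Convex functions are the unknowns of many problems, including quadratic optimal transport, weak transport and shape-constrained regression. On $n$ points, convexity is usually imposed through $n(n-1)$ inequalities, and these dominate the computation. Vacher & Vialard (2023) meet this obstacle when minimizing the semi-dual of unbalanced optimal transport (UOT) over strongly convex potentials. About $\tau^{-\max(2,d/2)}$ samples suffice for an excess risk $\tau$, but their algorithm needs $\tilde O(\tau^{-\max(7,3d/2+1)})$ operations. They leave open the design of a more efficient search space, and of faster methods for non-smooth potentials.

Several works reduce the number of constraints. Convex piecewise linear functions on regular meshes are not dense among convex functions (Choné & Le Meur, 2001), so consistent schemes rely on relaxations (Aguilera & Morin, 2009; Mérigot & Oudet, 2014) or on adaptivity. On planar grids, Mirebeau (2016) adapts the inequalities to the unknown and needs $\tilde O(n)$ of them on average over grid orientations. For convex regression with $d>4$, Senapati & Blanchet (2026) preserve the statistical rate with $\tilde O(n^{2(d-1)/(2d-1)})$ inequalities *per sample*. Unconstrained transport can be accelerated by flow algorithms (Jacobs & Phillips, 2026), but convexity inequalities involve up to $d+2$ values and are not flow constraints. To our knowledge, no method for the convexity constraint in general dimension has a running time matching the sample size.

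This article gives such a method, up to an arbitrarily small loss in the exponent. We first construct a randomized test which discovers the directions in which a function is flat, and checks convexity along them. We then use the test as a penalty in a one-pass stochastic algorithm, and round the result to a convex function. Finally, we treat the strongly convex semi-dual.

Several ingredients are borrowed. Our cells are a functional form of the regions of Macbeath (1952), whose covering properties go back to Ewald et al. (1970) and whose hierarchies appear in Arya et al. (2017). Gluing local fits follows the self-testing approach of Rubinfeld & Sudan (1996). The optimizer combines random constraint steps (Nedić, 2011), multiscale online learning (Gaillard & Gerchinovitz, 2015; Liautaud et al., 2025) and coin betting (Orabona & Pál, 2016; Cutkosky & Orabona, 2018).

**Assumptions and notations.** Throughout, $d\ge2$ is fixed, $\Omega=[0,1]^d$, $\Omega_s=[s,1-s]^d$ and $q=|\cdot|^2/2$. The volume of a set $A$ is $|A|$, and $\Delta_vg(x)=g(x+v)+g(x-v)-2g(x)$. The set of convex 1-Lipschitz functions on $\mathbb R^d$ is $\mathcal K$, and
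$$\operatorname{dist}(u)=\min_{g\in\mathcal K}\|u-g\|_{L^1(\Omega)}.$$
An operation is a real arithmetic operation (including comparisons, square roots and floors), a random draw, or an evaluation of a given function or subgradient.

We fix an integer $K\ge2$, take $\varepsilon>0$ sufficiently small, and set $\Lambda=\varepsilon^{-1/K}$. Constants $c,C$ may depend on $d$, $K$ and the stated bounds on the problem, but never on $\varepsilon$. The exponent in $\Lambda^{O(1)}$ depends on $d$ only.

## 2. An Adaptive Convexity Constraint

### 2.1. Formulation

For a bounded function $w$ on $Z\subset\Omega$, let
$$\operatorname{Env}_Zw(x)=\inf\Big\{\sum_{i=0}^dt_iw(a_i)+\Big|x-\sum_{i=0}^dt_ia_i\Big|:\ a_i\in Z,\ t_i\ge0,\ \sum_it_i=1\Big\}.$$
This is the largest element of $\mathcal K$ lying below $w$ on $Z$.

Fix a Borel function $u:\Omega\to[-b,b]$ with $b\ge1$. The *defect* of a finite set $Z$ is $\operatorname{def}(Z)=\max_Z(u-\operatorname{Env}_Zu)$. It increases with $Z$. A maximizing point $a$ and its optimal weights give a *certificate* $\sigma=\delta_a-\sum_it_i\delta_{a_i}$, which satisfies
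$$\langle u-f,\sigma\rangle\ge\operatorname{def}(Z)\qquad\text{for all }f\in\mathcal K.\tag{1}$$
Envelope values and certificates are computed in time polynomial in $\#Z$ by enumerating simplices. Set
$$T_k=100(2b+\sqrt d)\Lambda^{-k},\qquad\eta_k=T_k\Lambda^{-2},\qquad m=\lceil\Lambda^3\rceil .$$

**Definition 2.1** (Probe). A probe with center $x$ in the interior of $\Omega$ starts from $Z_{-1}=\{x\}$ and $A_0=\frac18\operatorname{diag}(\min(x_i,1-x_i))$. Its $k$-th *frame* is $P_k=A_k[-1,1]^d$. For $k=0,\dots,K-1$ it proceeds as follows.

1. Draw a shift $\omega_k$ uniformly in $[0,1]^d$. Form $Z_k$ by adding to $Z_{k-1}$ the grid $\{x+A_k(i+\omega_k)/m:i\in\{-m,\dots,m-1\}^d\}$. Put $\psi_k=\operatorname{Env}_{Z_k}u$.
2. Draw $a_k$ uniformly in $x+P_k$. *Check $k$ fails* if $\operatorname{def}(Z_k\cup\{a_k\})>\eta_k$, and it then returns a certificate.
3. Let $V_k=\{v\in P_k/4:\Delta_v\psi_k(x)\le T_{k+1}/2\}$. Choose $v_1,\dots,v_d\in V_k\cap A_k\mathbb Z^d/m$ with maximal absolute determinant, breaking ties lexicographically. Set $A_{k+1}=(v_1,\dots,v_d)/(8d)$.

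If $A_k$ is singular, "uniformly" refers to the image of the uniform law on $[-1,1]^d$. A probe costs $\Lambda^{O(1)}$ operations.

### 2.2. Stability estimates

For a probe with uniform center and a Borel set $O\subset\Omega$, let $\pi_k(O)$ be the probability that check $k$ fails while $Z_k\cup\{a_k\}$ avoids $O$.

**Theorem 2.2.** *For all Borel sets $O_0,\dots,O_{K-1}\subset\Omega$,*
$$\operatorname{dist}(u)\le C\varepsilon+\Lambda^{O(1)}\sum_k\eta_k\big(\pi_k(O_k)+|O_k|\big).\tag{2}$$
*Conversely, $\sum_k\eta_k\pi_k(\emptyset)\le\Lambda^{O(1)}\operatorname{dist}(u)$.*

Section 6.1 contains the proof. No regularity of $u$ is assumed, and the loss $\Lambda^{O(1)}$ is an arbitrarily small power of $1/\varepsilon$. The sets $O_k$ will allow the algorithm to ignore regions that it has updated too often.

Repeating the probe gives a test which accepts every $u\in\mathcal K$, rejects with probability $2/3$ when $\operatorname{dist}(u)\ge\tau$, and uses $O(\tau^{-1-\alpha})$ queries for any fixed $\alpha>0$. In the closely related setting of bounded convex functions on grids, the tester of Berman et al. (2014) uses $O(\tau^{-d/2})$ queries.

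The same construction yields an approximate projection.

**Theorem 2.3** (Rounding). *Given access to the values of $u$, one can compute in $\Lambda^{O(1)}\varepsilon^{-d/2}$ expected operations a list of $O(\varepsilon^{-d/2})$ points and heights whose envelope $\hat g\in\mathcal K$ is bounded by $C$ on $\Omega$ and satisfies*
$$\mathbb E\|u-\hat g\|_{L^1(\Omega)}\le\Lambda^{O(1)}(\operatorname{dist}(u)+\varepsilon).$$

This is proved in Section 6.2.

## 3. An Algorithm with Optimal Exponent

Consider an objective
$$F(f)=\mathbb E\,\ell\big(f(X_1),\dots,f(X_r),Y\big),$$
known through independent samples of $(X_1,\dots,X_r,Y)$, with $r$ fixed.

**Assumption 3.1.** Each $X_i$ has a density at most $\rho$ on $\Omega$. The function $\ell(\cdot,Y)$ is convex, and Lipschitz on bounded sets uniformly in $Y$. The variable $\ell(0,Y)$ is integrable.

Let $h=2^{-j_*}$ satisfy $\varepsilon/4<h^2\le\varepsilon$, and let $N=h^{-\max(4,d)}$. Write $B_{j,i}(x)=B(2^jx-i)$, where $B$ is the centered tensor cubic B-spline. The iterates have the form $u_s=\sum_{0\le j\le j_*}\sum_ic_{j,i}B_{j,i}$ and need not be convex. Step $s=1,\dots,N$ has three parts.

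1. Draw a sample and form a stochastic subgradient $\xi_s$ of $F$ at $u_s$. It is a signed measure with $r$ atoms.
2. Run a probe on $u_s$ with uniform center. Accept the certificate of a failed check $k$, unless it meets a dyadic cube of side $h$ already met by $Nh^d$ accepted certificates of stage $k$.
3. Let $\zeta_s=\xi_s/\Gamma+\frac1{4K}\sum_{\text{accepted}}\sigma$. Update each coefficient by the scalar rule of Lemma 6.4, with gradient $\langle B_{j,i},\zeta_s\rangle$.

Here $\Gamma=\Lambda^{O(1)}$ is fixed in the proof. The output is the rounding of the average iterate.

**Theorem 3.2.** *Under Assumption 3.1, for every $\alpha>0$ and $b_0>0$, the parameters can be chosen so that the algorithm takes $O(\tau^{-\max(2,d/2)-\alpha})$ expected operations and returns $\hat f\in\mathcal K$ with*
$$\mathbb EF(\hat f)\le\inf\{F(f):f\in\mathcal K,\ |f(0)|\le b_0\}+\tau .$$

**Proposition 3.3.** *For $b_0=1$, a uniform $X_1$ and the loss $|f(X_1)-Y|$, any algorithm with this guarantee needs $c\,\tau^{-\max(2,d/2)}$ samples in the worst case.*

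The proofs are in Sections 6.3 and 6.4. Thus $O(n)$ operations give an excess risk $O(n^{-\min(1/2,2/d)+\alpha})$. For Lipschitz convex regression with bounded responses and $d>4$, this is, up to $\alpha$, the rate of the full least squares estimator (Kur et al., 2024). The lower bound concerns general Lipschitz losses; strongly convex losses can admit faster statistical rates.

## 4. The Strongly Convex Semi-Dual Model

Let $\mu,\nu$ be probability measures on the centered ball $B_R$, with densities at most $\rho$. Let the conjugate entropy $\phi^*:\mathbb R\to\mathbb R$ be convex, non-decreasing and differentiable. This covers balanced transport and the Kullback–Leibler relaxation. The semi-dual is
$$J(f)=\langle\phi^*(f-q),\mu\rangle+\langle\phi^*(f^*-q),\nu\rangle .$$
Let $J_\lambda$ be its infimum over $\lambda$-strongly convex functions $f:\mathbb R^d\to\mathbb R$.

**Theorem 4.1.** *For all fixed $\lambda,\alpha>0$, one can compute from samples, in $O(\tau^{-\max(2,d/2)-\alpha})$ expected operations, a $\lambda$-strongly convex potential $\hat f$ and a number $\hat J$ such that*
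$$\mathbb EJ(\hat f)\le J_\lambda+\tau,\qquad\mathbb E|\hat J-J_\lambda|\le\tau .$$
*The potential is specified as $\hat f=(q/\lambda-\hat g)^*$, where $\hat g$ is a rescaled finite envelope.*

See Section 6.5 for the proof.

**Overall performance.** The exponent $\max(7,3d/2+1)$ of Vacher & Vialard (2023, Proposition 5.4) drops to that of their sample size, up to $\alpha$. The true transport potential need not be smooth, and need not belong to the model.

The misspecified case has its own meaning. For $\phi^*=\mathrm{id}$, weak transport duality (Gozlan et al., 2017; Gozlan & Juillet, 2020) gives
$$-2J_1=\min\{W_2^2(\nu,\mu'):\mu'\text{ is dominated by }\mu\text{ in convex order}\}.$$
Hence the barycentric weak transport cost is estimated within the same budget.

## 5. Conclusion

At statistical accuracy, the convexity constraint does not increase the exponent of the running time in any fixed dimension. The constants in our proof are large and depend on $d$ and $\alpha$, so we make no claim of practical speed. Singular data distributions, objectives involving $\nabla f$, and fast solvers of high accuracy are not covered.

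## 6. Proofs

### 6.1. Theorem 2.2

For $g\in\mathcal K$, $T>0$ and an interior point $x$, define the *cell*
$$M_g(x,T)=\{v:x\pm v\in\Omega,\ \Delta_vg(x)\le T\}.$$
It is a symmetric convex body. We write $M(x)$ when $g$ and $T$ are fixed.

**Lemma 6.1.** *Let $T\le T_0$.*

1. *$M_g(x,sT)\subset sM(x)$ for $s\ge1$. On $x+M(x)$, the function $g$ minus a tangent at $x$ lies in $[0,T]$.*
2. *If $y\in x+M(x)/8$, then $M(x)/4\subset M(y)\subset4M(x)$.*
3. *Let $0<\kappa\le1/8$. Any set $Y$ of interior points has a countable subset $Y'$ with disjoint cores $y+\kappa M(y)$ such that $\bigcup_Y(y+sM(y))\subset\bigcup_{Y'}(y+(16s+3)M(y))$ for all $s\ge0$.*
4. *For Borel $O$, $\int_\Omega|O\cap(x+M(x)/8)|\,|M(x)|^{-1}dx\le C|O|$.*
5. *For $0<v\le1$, $|\{x:|M(x)|\le v\}|\le C\varepsilon+Cv^{2/d}T^{-1}\log^d(1/\varepsilon)$.*

*Proof.* Item 1 follows from convexity. If $y\in x+M(x)/2$ and $v\in M(x)$, then $y\pm v/2\in x+M(x)$. So $\Delta_{v/2}g(y)\le2T$, and $v/4\in M(y)$. Under the hypothesis of item 2 this also gives $x\in y+M(y)/2$, and we may exchange $x$ and $y$.

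For item 3, take a maximal family of disjoint cores. If the cores of $y$ and $y'$ meet, item 2 gives $M(y)\subset16M(y')$. For item 4, apply Fubini's theorem: $a\in x+M(x)/8$ implies $x\in a+M(a)/2$ and $|M(x)|\ge4^{-d}|M(a)|$.

For item 5, cover $\Omega_\varepsilon$ by $C\log^d(1/\varepsilon)$ *Whitney boxes*. These are products of intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $1/2$. Let $Q$ be such a box, with sides $s_i$. For $t\le1$, the mean of $\Delta_{ts_ie_i}g$ over $Q$ is at most $2t^2$. Outside a fraction $Ct^2/T$ of $Q$, the cell therefore contains all $\pm ts_ie_i$, and has volume at least $ct^d|Q|$. Take $t=C(v/|Q|)^{1/d}$. Since $d\ge2$, the exceptional volume is at most $Cv^{2/d}/T$. If this $t$ exceeds 1, then $|Q|\le Cv$ and the same bound holds. ∎

Put $c_k=(576d)^{-k}/8$. A probe is *$k$-adapted to $g$* if

- **(A1)** $c_kM_g(x,T_k)\subset P_k\subset M_g(x,T_k)/8$;
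- **(A2)** $|u(a)-g(a)|\le T_k/100$ for every $a\in x+P_k$ with $\operatorname{def}(Z_{k-1}\cup\{a\})\le\eta_{k-1}$.

By the choice of $T_0$, every probe is 0-adapted to every $g\in\mathcal K$ bounded by $b+\sqrt d$ on $\Omega$. In the next two lemmas we omit the index $k$ and write $M=M_g(\cdot,T_k)$.

**Lemma 6.2.** *Suppose that a probe is $k$-adapted to $g$ and that $\operatorname{def}(Z_k)\le\eta$.*

- *(a) On $x+\frac34P$ we have $|\psi-g|\le T/25$. After subtracting one affine function, both $\psi$ and $g$ are $CT$-Lipschitz there for the norm with unit ball $P$.*
- *(b) If $a\in x+P/2$ and $\operatorname{def}(Z_k\cup\{a\})\le\eta$, then $|u(a)-\psi(a)|\le5\eta$.*
- *(c) If $g'\in\mathcal K$ satisfies $|g'-g|\le2T$ on $\Omega$ and $|g'-\psi|\le T_{k+1}/200$ on $x+P/4$, then the probe is $(k+1)$-adapted to $g'$.*

*Proof.* We use the following interpolation fact. Let $f,f'$ be convex and differ by at most $\delta$ on the $k$-th grid. Suppose that $f'$ minus an affine function is $CT$-Lipschitz on $x+sP$ in the above norm, with $s\le1$. Then
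$$|f-f'|\le3\delta+CT/m\quad\text{on }x+(s-4/m)P.\tag{3}$$
For the upper bound on $f(z)$, write $z$ as a convex combination of the surrounding grid points. For the lower bound, use $f(z)\ge2f(z')-f(2z'-z)$ with $z'$ a nearest grid point, and then the upper bound.

By (A2), $|\psi-g|\le T/100+\eta$ on the grid. By (A1) and Lemma 6.1(1), we can apply (3) with $f'=g$. This gives $|\psi-g|\le T/25$ on $x+\frac78P$. A bounded convex function is Lipschitz on a smaller box, which proves (a). For (b), apply (3) to $\operatorname{Env}_{Z_k\cup\{a\}}u$ and $\psi$, which differ by at most $\eta$ on the grid.

For (c), let $M'=M_{g'}(x,T_{k+1})$. Comparing second differences gives
$$(P/4)\cap(M'/4)\subset V_k\subset M',\qquad M'\subset M_g(x,9T)\subset(9/c_k)P .$$
Hence $V_k\supset(c_k/36)M'$. By (a), also $V_k\supset cP/\Lambda\supset2P/m$, so the lattice points of $V_k$ have a convex hull containing $V_k/2$. By Cramer's rule these points lie in $\sum_i[-1,1]v_i$, which is contained in $dV_k$. Thus $V_k/(16d)\subset P_{k+1}\subset V_k/8$, proving (A1). Condition (A2) follows from (b). ∎

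Under the hypotheses of the lemma, we have also shown that
$$cP_k/\Lambda\subset P_{k+1}\subset P_k/32 .\tag{4}$$

Let $p=\Lambda^{-3d}$. Call a probe *$k$-reliable* if, given its center and shifts, check $k$ fails with probability at most $p$. In particular $\operatorname{def}(Z_k)\le\eta_k$.

Let $\mathcal P$ be any family of $k$-reliable probes that are $k$-adapted to $g$ and have centers in $\Omega_{2\varepsilon}$. With $\kappa=c_k/4$, set
$$D=\bigcup_{\mathcal P}(x+\kappa P).$$
A probe of $\mathcal P$ is *exposed* if $x+2\kappa P\not\subset D$. By (A1) and Lemma 6.1(2),
$$z\in x+P\ \Longrightarrow\ cM(z)\subset P\subset M(z)/2,\tag{5}$$
$$z\notin D\ \Longrightarrow\ z+cM(z)\text{ contains no center of }\mathcal P.\tag{6}$$

**Lemma 6.3** (Gluing). *There are a constant $C_*$ and a function $g'\in\mathcal K$ with $|g'-g|\le2T$ on $\Omega$ such that every probe of $\mathcal P$ whose center lies outside*
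$$W=\bigcup_{\text{exposed}}(x+C_*P)$$
*is $(k+1)$-adapted to $g'$.*

*Proof.* **Step 1: the local fits agree.** Suppose that $z$ belongs to both $x+P/4$ and $x'+P'/4$, for two probes of $\mathcal P$. By (5), the set $z+\Lambda^{-5/2}M(z)$ lies in both $x+P/2$ and $x'+P'/2$. Its volume exceeds $p(|P|+|P'|)$, so it contains a point passing both checks. At that point $|\psi-\psi'|\le10\eta$, by Lemma 6.2(b). By Lemma 6.2(a), $\psi-\psi'$ varies by at most $CT\Lambda^{-5/2}\le\eta$ on the set.

For $z\in D$, choose a probe with $z\in x+\kappa P$ and put $\tilde u(z)=\psi(z)$. Then $|\tilde u-g|\le T/25$, and for every probe of $\mathcal P$,
$$|\tilde u-\psi|\le11\eta\quad\text{on }D\cap(x+P/4).\tag{7}$$
Consequently there is $c'\in(0,1/2)$ such that, for $v\in c'M(z)$,
$$\Delta_v\tilde u(z)\ge-22\eta,\qquad\tilde u(z+v)\le\tilde u(z)+|v|+11\eta,\tag{8}$$
whenever the points involved belong to $D$.

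Let $S$ be the union of the sets $x+P/4$ over the probes of $\mathcal P$ with $x\notin W$. Then $S\subset\Omega_\varepsilon$. For at most $d+2$ points $a_i\in\Omega$ and a probability vector $t$, put
$$z(t)=\sum_it_ia_i,\qquad\chi(t)=\sum_it_ig(a_i)-g(z(t))+2T\sum_{a_i\notin S}t_i .$$
The function $\chi$ is concave and nonnegative.

**Step 2: if $\chi(t)\le T$, then $z=z(t)\in D$.** The points of $S$ carry weight at least $1/2$. Hence $z\in\Omega_{\varepsilon/2}$, where every cell contains the ball of radius $\varepsilon/2$. Some $a=a_i\in S$ has weight $t_i\ge1/(2d+4)$. Say $a\in x_0+P^0/4$, where $P^0$ is the frame of a probe with center $x_0\notin W$.

We claim that $x_0\in y+CM(y)$ for every $y$ on the broken line from $x_0$ through $a$ to $z$. On the first segment this follows from Lemma 6.1(2).

On the second segment, write $y=sa+(1-s)a'$, where $a'$ is the barycenter of the other points and $s\ge t_i$. The gap $sg(a)+(1-s)g(a')-g(y)$ is concave in $s$, vanishes at 0, and is at most $T$ at $t_i$. It is therefore at most $(2d+4)T$. By convexity, both $s(a-y)$ and $sM(a)$ lie in $M_g(y,CT)$. Since $x_0\in a+M(a)$, the claim follows.

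If $z\notin D$, the broken line contains a boundary point $y$ of $D$, because $x_0\in D$. Take a point of $D$ and a point outside $D$, both sufficiently close to $y$. The probe covering the first is then exposed and satisfies $y\in x+2\kappa P$, since its frame contains a ball of radius $c\varepsilon$. By the claim and (5), $x_0\in x+C_*P$ for a large enough constant $C_*$. This contradicts $x_0\notin W$.

In particular $S\subset D$. Define $w=\tilde u$ on $S$ and $w=g+2T$ on $\Omega\setminus S$.

**Step 3: a maximum principle.** We show that, on $\{\chi\le T\}$,
$$e(t):=\tilde u(z(t))-\sum_it_iw(a_i)\le C\eta\log(1/\varepsilon).\tag{9}$$
On this set $e\le-\chi+2T/25$. Consider
$$\Phi(t)=e(t)+\frac{100\eta}{c'^2}\sum_i\log\frac2{t_i+\varepsilon^2}.$$
The added term is nonnegative and at most $C\eta\log(1/\varepsilon)\le T/25$. If the set is nonempty, it contains a vertex corresponding to a point of $S$, so $\sup\Phi\ge0$. Choose $t$ with $\Phi(t)\ge\sup\Phi-\eta$. Then $\chi(t)\le T/2$.

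Suppose that two coordinates satisfy $t_i\ge t_j\ge\varepsilon^2$. Transferring weight $\pm t_j$ between them gives probability vectors, and convexity yields $t_j(a_i-a_j)\in M(z(t))$. Let $t^\pm$ be obtained by transferring $\pm c't_j$. Since $\chi$ is concave and nonnegative, $\chi(t^\pm)\le T$. By Step 2, (8) and the inequality $-\log(1-s^2)\ge s^2$,
$$\tfrac12\big(\Phi(t^+)+\Phi(t^-)\big)\ge\Phi(t)-11\eta+\frac{100\eta}{c'^2}\cdot\frac{c'^2}8>\sup\Phi ,$$
a contradiction.

So all coordinates but one are below $\varepsilon^2$. The remaining point lies in $S$ and is within $C\varepsilon^2$ of $z(t)$. By (8), $e(t)\le11\eta+C\varepsilon^2\le12\eta$. This bounds $\sup\Phi$ and proves (9).

**Step 4: the envelope.** Let $g'=\operatorname{Env}_\Omega w$. Then $g-T/25\le g'\le w\le g+2T$. We show that $g'\ge\tilde u-C\eta\log(1/\varepsilon)$ on $S$.

Let $a\in S$. It suffices to consider combinations $z=z(t)$ of $d+1$ points with $\sum_it_iw(a_i)+|a-z|\le\tilde u(a)$. For these,
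$$\chi(t)+\big[g(z)+|a-z|-g(a)\big]\le2T/25,$$
and both terms are nonnegative. As $g$ is 1-Lipschitz, the bracket bounds the gap between $g$ and its chord on $[z,a]$.

Step 2, applied with the additional point $a$, now shows that each $z_s=(1-s)z+sa$ lies in $D$. Moreover $M(z_s)$ contains $\min(s,1-s)(a-z)$ and the ball of radius $\varepsilon/2$. We can therefore travel from $z$ to $a$ in $C\log(1/\varepsilon)$ steps to which (8) applies. Together with (9), this gives
$$\tilde u(a)\le\sum_it_iw(a_i)+|a-z|+C\eta\log(1/\varepsilon).$$

By (7), every probe with $x\notin W$ satisfies $|g'-\psi|\le C\eta\log(1/\varepsilon)\le T_{k+1}/200$ on $x+P/4$. Lemma 6.2(c) completes the proof. ∎

**Proof of (2).** The frame $P_j$ does not depend on $\omega_j$. Given $P_j$, the expected number of points of the $j$-th grid in $O$ is $(2m)^d|O\cap(x+P_j)|/|P_j|$. So for a fixed $g$ and a uniform center, conditionally on the earlier shifts, Lemma 6.1(4) gives
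$$\mathbb P\big(\text{(A1) holds at stage }j,\text{ and the }j\text{-th grid or }a_j\text{ meets }O\big)\le Cm^d|O|.\tag{10}$$

We fix the shifts one after another, using the same shifts for all centers. At the same time we construct $g_j\in\mathcal K$ and decreasing Borel sets $G_j$ of centers whose probes are $j$-adapted to $g_j$. Start with $g_0=0$ and $G_0=\Omega_{2\varepsilon}$.

At stage $j$, consider two functions of $\omega_j$ for each $k\ge j$. The first is the probability $\pi_k(O_k)$ conditioned on $\omega_0,\dots,\omega_j$. The second is the volume of the set of centers in $G_j$ whose $j$-th grid meets $O_k$. By Markov's inequality, some $\omega_j$ makes each of these at most $3K$ times its mean. Fix it.

Let $\theta_j$ be the probability, for the fixed shifts, that $x\in G_j$ and check $j$ fails. Our choices and (10) give
$$\theta_j\le C\pi_j(O_j)+Cm^d|O_j|.$$

Let $\mathcal P$ consist of the $j$-reliable probes centered in $G_j$. Their centers miss a volume at most $|\Omega\setminus G_j|+\theta_j/p$. Lemma 6.3 provides $g_{j+1}$ and $W$. Each exposed probe has a point $z\notin D$ in $x+2\kappa P$, and then $x+C_*P\subset z+CM(z)$. By (6) and Lemma 6.1(3), $W$ lies in a Borel set whose volume is at most $C$ times the missed volume. Remove that set from the centers of $\mathcal P$ to obtain $G_{j+1}$. Then
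$$|\Omega\setminus G_{j+1}|\le C\big(|\Omega\setminus G_j|+\theta_j/p\big).$$

By (A2) with $a=x$, we have $|u-g_j|\le T_j/100$ on $G_j$. Also $|g_K-g_j|\le3T_j$ on $\Omega$. Hence
$$\|u-g_K\|_1\le4T_K+4\sum_{j<K}T_j|\Omega\setminus G_{j+1}|\le C\varepsilon+\frac Cp\sum_jT_j\theta_j,$$
which is (2). ∎

**Proof of the converse.** Let $\bar g\in\mathcal K$ be nearest to $u$. It takes some value in $[-b,b]$, so it is bounded by $b+\sqrt d$ on $\Omega$. Fix $k$ and let $O=\{|u-\bar g|>\eta_k/2\}$. Then $|O|\le2\operatorname{dist}(u)/\eta_k$, and finite sets avoiding $O$ have defect at most $\eta_k$.

Let $j\le k$. If a probe is $j$-adapted to $\bar g$ and $Z_j$ avoids $O$, then $|\psi_j-\bar g|\le2\eta_j$ on $x+P_j/2$ by (3). By Lemma 6.2(c), the probe is $(j+1)$-adapted to $\bar g$.

Call the probe *$k$-clean* if $Z_k$ avoids $O$. Apply (10) at the first stage that meets $O$. This shows that the probe is $k$-clean and passes check $k$, except with probability $Cm^d|O|$. ∎

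A $k$-clean probe is $k$-adapted to $\bar g$. So Lemma 6.1(5) also gives, for small $v$,
$$\mathbb P\big(\text{not }k\text{-clean, or check }k\text{ fails, or }|P_k|<v\big)\le\Lambda^{O(1)}\,\frac{\operatorname{dist}(u)+\varepsilon+v^{2/d}}{T_k}.\tag{11}$$

### 6.2. Theorem 2.3

**The procedure.** Run $n=\lceil\varepsilon^{-d/2}\rceil$ independent probes with uniform centers. Repeat each check $\lceil5p^{-1}\log n\rceil$ times with fresh points $a_k$. Let $v=\Lambda/n$, and let $\mathcal X_0$ be the set of probes centered in $\Omega_{2\varepsilon}$. Stage $k=0,\dots,K-1$ has four parts.

1. Let $\mathcal P_k$ consist of the probes of $\mathcal X_k$ with $|P_k|\ge v$ that pass all repetitions of check $k$.
2. Scan $\mathcal P_k$. A probe $y$ that is still unmarked becomes a *leader* and marks all centers in $y+P_k(y)/4$.
3. Cut $y+P_k(y)$ into translates of $\delta P_k(y)$, for a small constant $\delta$. Call the leader *bad* if one of them contains no center of $\mathcal P_k$.
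4. Obtain $\mathcal X_{k+1}$ from $\mathcal P_k$ by deleting, for each bad leader $y$, the probes centered in $y+C_{**}P_k(y)$. Here $C_{**}$ is a large constant.

For every leader at every stage, output the vertices of $y+P_k(y)/2$, with heights $\psi_k+5T_k$. Add one point of $\Omega$ with height $3T_0$. The envelope $\hat g$ is always bounded by $C$.

With probability $1-Cn^{-3}$, all probes in $\mathcal P_k$ are $k$-reliable for all $k$, and the number $\#Q$ of centers in any parallelepiped $Q$ satisfies
$$\tfrac12n|Q\cap\Omega|-C\log n\le\#Q\le2n|Q\cap\Omega|+C\log n.\tag{12}$$
This is the relative deviation inequality for a class of finite VC dimension (Boucheron et al., 2005, Theorem 5.1). The error is always at most $C$ and the cost at most $n^2\Lambda^{O(1)}$, so we may work on this event.

**Surviving probes are adapted.** We construct $g_k\in\mathcal K$, with $g_0=0$, to which all probes of $\mathcal X_k$ are $k$-adapted. These functions are never computed.

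Given $g_k$, apply Lemma 6.3 to $\mathcal P_k$ to get $g_{k+1}$. If $x\in\mathcal P_k$ is marked by $y$, then (A1) and Lemma 6.1(2) give
$$x+2\kappa P_k(x)\subset y+P_k(y)/2.\tag{13}$$
If $x$ is exposed, this set contains some $z\notin D$. By (5) and (6), the small box containing $z$ has no center of $\mathcal P_k$, so $y$ is bad. For $C_{**}$ large enough, all centers in $W$ are therefore deleted.

**Few probes are lost.** Leaders whose sets $y+P_k(y)$ contain a given point $z$ lie in $z+M(z)$, and their differences lie outside $cM(z)$. These sets thus have bounded overlap. In particular,
$$\sum_{\text{leaders}}|P_k(y)|\le C.\tag{14}$$

By (12), a bad leader deletes at most $Cn|P_k(y)|$ probes. Its empty small box contains at least $cn|P_k(y)|$ centers, none belonging to $\mathcal P_k$. Bounded overlap gives
$$n-\#\mathcal X_{k+1}\le C(n-\#\mathcal P_k).$$
Let $\beta_k$ be the fraction of all probes that are not $k$-clean members of $\mathcal P_k$. By induction and (11),
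$$\mathbb E\beta_k\le\Lambda^{O(1)}(\operatorname{dist}(u)+\varepsilon)/T_k.\tag{15}$$

**Error.** Let $D'_k$ be the union of the sets $x+\kappa P_k(x)$ over the $k$-clean members of $\mathcal P_k$. Apply (6) to this subfamily, and apply Lemma 6.1(3) to the points outside $D'_k$ whose cells have volume at least $v$. Each core contains a parallelepiped of comparable volume. By (12), these points occupy a volume at most $C\beta_k$. Lemma 6.1(5) handles the smaller cells, so
$$|\Omega\setminus D'_k|\le C\beta_k+\Lambda^{O(1)}\varepsilon/T_k .$$

Every output height is at least the corresponding value of $g_K$. Hence $\hat g\ge g_K\ge g_k-3T_k$. By convexity, $\hat g\le g_k+7T_k$ on $y+P_k(y)/2$ for each leader, and by (13) these sets cover $D'_k$. On $D'_k$, both $g_k$ and $\bar g$ are within $T_k/25$ of the local fit of a clean probe. Thus $|\hat g-\bar g|\le8T_k$ there, and
$$\|\hat g-\bar g\|_1\le8T_{K-1}+C\Lambda\sum_kT_k|\Omega\setminus D'_k| .$$
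With (15), this proves the error bound.

**Cost.** Each leader needs the list of centers in $y+C^{(k)}P_k(y)$, for a constant $C^{(k)}\ge C_{**}$. At stage 0, each Whitney box contains at most $C$ leaders, so each leader can scan all centers.

A leader $y$ of stage $k+1$ was marked at stage $k$ by some $y'$, whose $k$-th frame is comparable to that of $y$. Choose the constants $C^{(k)}$ by downward induction so that the list of $y'$ contains that of $y$. By (4) and (12), filtering the old list costs at most $C\Lambda^dn|P_{k+1}(y)|$. By (14), the total cost is $\Lambda^{O(1)}n$. ∎

### 6.3. Theorem 3.2

A coefficient of level $j$ is kept in $[-b_j,b_j]$, where $b_j=C2^{-j}$. The B-splines of each level form a partition of unity, so all iterates are bounded by a constant $b$. Set $\gamma=\gamma_j=\frac12(N2^{-jd})^{-1/2}\le\frac12$.

**Lemma 6.4.** *Start from $W^+=W^-=h^d$. Play the projection $c$ of $z=\gamma(W^+-W^-)$ onto $[-b_j,b_j]$. On receiving $w\in[-1,1]$, let $\tilde w=0$ if $w(z-c)<0$ and $\tilde w=w$ otherwise. Multiply $W^\pm$ by $1\mp\gamma\tilde w$. Then, for $|c^*|\le b_j$ and $V=\sum_sw_s^2$,*
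$$\sum_sw_s(c_s-c^*)\le2h^d+|c^*|\big(\gamma V+C\gamma^{-1}\log N\big).$$

*Proof.* In both cases $w(c-c^*)\le\tilde w(z-c^*)$. At the end, $\sum_s\tilde w_sz_s=2h^d-W^+-W^-$. Put $t=\gamma|\sum_s\tilde w_s|-\gamma^2V$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $\max W^\pm\ge h^de^t$. The sum in the statement is thus at most
$$2h^d+|c^*|\gamma V+|c^*|t/\gamma-h^de^t.$$
It remains to maximize over $t$. ∎

**The comparator.** Fix $f\in\mathcal K$ with $|f(0)|\le b_0$. Define
$$I_jf=\sum_if(2^{-j}i)B_{j,i},\qquad E_{j,i}=\sum_{l=1}^d\Delta_{4d2^{-j}e_l}f(2^{-j}i).$$
We keep only the indices whose B-spline meets $\Omega$. On the cube of half-side $4\cdot2^{-j}$ around $2^{-j}i$, the function $f$ minus a tangent at the center lies in $[0,E_{j,i}]$. Telescoping along grid lines gives
$$E_{j,i}\le C2^{-j},\qquad\sum_iE_{j,i}\le C2^{j(d-2)}.\tag{16}$$

The refinement rule of cubic B-splines takes local convex combinations and reproduces affine functions. Hence, for $j\ge1$, the level-$j$ coefficients $c^*_{j,i}$ of $I_jf-I_{j-1}f$ satisfy $|c^*_{j,i}|\le E_{j,i}$. Those of $I_0f$ are bounded. Likewise $|I_{j_*}f-f|\le E_{j_*,i}$ on the dyadic cube of side $h$ with corner $hi$.

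**Regret.** For a dyadic cube of side $h$, the expected number of steps at which $\zeta_s$ has an atom in that cube is at most $CNh^d$. For the samples this follows from the density bound, and for the certificates from the acceptance rule. Each $\zeta_s$ has total variation at most 1. Therefore $\mathbb EV\le CN2^{-jd}$ for each coefficient of level $j$.

Sum Lemma 6.4 over the coefficients, and add the interpolation error. By (16),
$$\mathbb E\sum_s\langle u_s-f,\zeta_s\rangle\le C+C\sqrt N\log N\sum_{j\le j_*}2^{j(d/2-2)}+CNh^2\le\Lambda N\varepsilon.\tag{17}$$

**Penalty.** Let $N_k$ be the total number of accepted certificates of stage $k$. By convexity and (1), the left side of (17) is at least
$$\frac1\Gamma\,\mathbb E\sum_s\big(F(u_s)-F(f)\big)+\frac1{4K}\,\mathbb E\sum_k\eta_kN_k .$$

At step $s$, let $O_k$ be the union of the cubes that have reached their quota for stage $k$. Then $|O_k|\le(d+2)N_k/N$. Given the past, a certificate of stage $k$ is accepted with probability at least $\pi_k(O_k)$. By Theorem 2.2,
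$$\mathbb E\sum_s\operatorname{dist}(u_s)\le CN\varepsilon+\Lambda^a\,\mathbb E\sum_k\eta_kN_k,$$
where $a=a(d)$ may be taken to bound the exponent in Theorem 2.3 as well. With $\Gamma=\Lambda^{2a+2}$ we obtain
$$\frac1N\,\mathbb E\sum_s\Big(F(u_s)-F(f)+\Lambda^{a+1}\operatorname{dist}(u_s)\Big)\le\Lambda^{O(1)}\varepsilon.\tag{18}$$

Both $F$ and $\operatorname{dist}$ are convex, so the same bound holds for the average iterate $\bar u$. Its rounding $\hat f$ satisfies $F(\hat f)\le F(\bar u)+C\|\hat f-\bar u\|_1$. Theorem 2.3 then gives $\mathbb EF(\hat f)\le F(f)+\Lambda^{O(1)}\varepsilon$.

**Cost.** Evaluating an iterate, or processing one atom, involves $O(j_*)$ coefficients. Their time averages are maintained by storing the time of each coefficient's last change. The total expected cost is $\Lambda^{O(1)}\varepsilon^{-\max(2,d/2)}$. Take $K$ large in terms of $d$ and $\alpha$, and then $\varepsilon=\tau^{1+O(1/K)}$. ∎

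### 6.4. Proposition 3.3

Let $\vartheta$ be a nonzero smooth function supported inside $\Omega$. For an integer $1/t$ and independent uniform signs $s_i$, set
$$f_s(x)=c\Big(q(x)+c\,t^2\sum_is_i\vartheta(x/t-i)\Big).$$
For small $c$, this function agrees on $\Omega$ with an element of $\mathcal K$. Take $Y=f_s(X_1)$, so that the excess risk is $\|\hat f-f_s\|_1$. With fewer than $t^{-d}/2$ samples, at least half of the cubes of side $t$ are unvisited, and their signs remain uniform. The expected excess risk is then at least a constant times $t^2$. This gives the exponent $d/2$.

For the exponent 2, take $Y\in\{-1,1\}$ independent of $X_1$, with mean $\pm C\tau$. An excess risk of $\tau$ determines the sign of the mean with probability at least $3/4$. This requires $c\tau^{-2}$ samples, by Pinsker's inequality. ∎

### 6.5. Theorem 4.1

**A priori bounds.** Let $L=(1+\lambda)R$ and $f=\lambda q+k$, with $k$ convex. The function $k_0(x)=\min_{z\in B_R}\{k(z)+L|x-z|\}$ is convex, $L$-Lipschitz, and at most $k$ on $B_R$.

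For $y\in B_R$, let $z$ maximize $z\cdot y-f(z)$ over $B_R$. Then $y-\lambda z$ is a subgradient at $z$ of the restriction of $k$ to $B_R$, and its norm is at most $L$. Hence $k_0(x)\ge k(z)+(y-\lambda z)\cdot(x-z)$ for all $x$. It follows that
$$(\lambda q+k_0)^*(y)\le z\cdot y-f(z)\le f^*(y).$$
So replacing $k$ by $k_0$ does not increase $J$.

If we normalize $k_0(0)=0$, then $f-q$ and $f^*-q$ are bounded on $B_R$ by a constant $C$. The function $t\mapsto J(f+t)$ is non-decreasing for $t\ge C$ and non-increasing for $t\le-C$. In the definition of $J_\lambda$, we may therefore assume that $f-\lambda q$ is $L$-Lipschitz and that $|f(0)|\le C$.

For such an $f$, the function $g_f=q/\lambda-f^*$ is convex and $(L/\lambda)$-Lipschitz. Its gradient is $(1/\lambda)$-Lipschitz, and $|g_f(0)|\le C$.

**Reformulation.** Let $Q$ be a cube containing $B_{\lambda R+L}$. For $u$ continuous on $Q$, define
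$$u^\#(x)=\max_{y\in Q}\{x\cdot y-q(y)/\lambda+u(y)\},$$
$$F(u)=\langle\phi^*(u^\#-q),\mu\rangle+\langle\phi^*(q/\lambda-u-q),\nu\rangle .$$
The functional $F$ is convex, and $F(g_f)\le J(f)$.

Conversely, let $g$ be convex and $(L/\lambda)$-Lipschitz on $\mathbb R^d$. The function $f_g=(q/\lambda-g)^*$ is finite. It is $\lambda$-strongly convex, being a supremum of quadratics with Hessian $\lambda I$. For $x\in B_R$, any maximizer $y$ in its definition lies in $\lambda(x+\partial g(y))\subset Q$. So $f_g=g^\#$ on $B_R$, and
$$J_\lambda\le J(f_g)\le F(g).\tag{19}$$

For almost every $x\in B_R$, we have $g^\#(x)-u^\#(x)\le(g-u)(\nabla f_g(x))$. By strong convexity, the image of $\mu$ under $\nabla f_g$ has density at most $\rho\lambda^{-d}$. Hence, for uniformly bounded $g$ and $u$,
$$F(g)\le F(u)+C\|g-u\|_{L^1(Q)}.\tag{20}$$

We now run the algorithm of Section 3 on $F$, after rescaling $Q$ to $\Omega$ and the Lipschitz constant to 1. The comparator $g_f$ is smooth, so $E_{j,i}\le C4^{-j}$ for every $i$, and we take $b_j=C4^{-j}$. For each iterate $u$, the function $w_x(y)=x\cdot y-q(y)/\lambda+u(y)$ then has Hessian bounded by $H=Cj_*$.

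**Computing a subgradient.** Draw $x\sim\mu$ and maximize $w_x$ by dyadic subdivision of $Q$. In each current cube of side $t$, evaluate $w_x$ at a maximizer of its first-order Taylor polynomial about the center. This value is within $dHt^2/4$ of the maximum on the cube. Keep and subdivide the cubes whose value is within $dHt^2$ of the best one. A cube containing a global maximizer is always kept. After $j_*$ levels we obtain $y$ with $w_x(y)\ge u^\#(x)-CHh^2$.

To bound the cost, we use the change of variables of Minty (1962). Call $(x,y)$ *tight* if $u^\#(x)-w_x(y)\le2dHt^2$. Every kept cube contains a point forming a tight pair with $x$. Two tight pairs satisfy $(x-x')\cdot(y-y')\ge-4dHt^2$, and hence
$$|x-x'|^2+|y-y'|^2\le|(x+y)-(x'+y')|^2+8dHt^2 .$$
Grouping tight pairs by $x+y$, we see that they meet at most $CH^dt^{-d}$ products of two dyadic cubes of side $t$. Each such cube has $\mu$-mass at most $\rho t^d$. The expected number of kept cubes is therefore at most $CH^d$ per level.

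Draw also $y'\sim\nu$, and set
$$\xi=(\phi^*)'\big(w_x(y)-q(x)\big)\,\delta_y-(\phi^*)'\big((q/\lambda-u-q)(y')\big)\,\delta_{y'} .$$
Convexity and monotonicity of $\phi^*$ give $F(u)-F(g_f)\le\mathbb E\langle u-g_f,\xi\rangle+CHh^2$.

**Conclusion.** The atom $y$ may have a singular law, but (17) still holds. Indeed, every comparator coefficient of level $j$ is at most $C4^{-j}$, the quantities $V$ at that level sum to at most $CN$, and the interpolation error is uniformly $O(h^2)$. Thus (18) holds with comparator $g_f$. Taking the infimum over $f$,
$$\frac1N\,\mathbb E\sum_s\Big(F(u_s)-J_\lambda+\Lambda^{a+1}\operatorname{dist}(u_s)\Big)\le\Lambda^{O(1)}\varepsilon.\tag{21}$$
Let $\hat g$ be the rounding of the average iterate. By Theorem 2.3 and (19)–(21), the potential $\hat f=f_{\hat g}$ satisfies $\mathbb EJ(\hat f)\le J_\lambda+\Lambda^{O(1)}\varepsilon$.

Finally, (19) and (20) give $F(u_s)-J_\lambda\ge-C\operatorname{dist}(u_s)$. So (21) also bounds the mean of $|F(u_s)-J_\lambda|$. Let $\hat J$ be the average over all steps of the observed losses
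$$\phi^*\big(w_x(y)-q(x)\big)+\phi^*\big((q/\lambda-u_s-q)(y')\big).$$
These losses are bounded, and their conditional means are within $CHh^2$ of $F(u_s)$. Therefore
$$\mathbb E|\hat J-J_\lambda|\le CN^{-1/2}+\Lambda^{O(1)}\varepsilon\le\Lambda^{O(1)}\varepsilon .$$
Choosing $K$ and $\varepsilon$ as in Section 6.3 completes the proof. ∎
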